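# The Minimum Cost of Demand Response with Private Baselines and Log-Concave Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a demand response (DR) program, an aggregator pays consumers to use less energy than a baseline that it cannot observe. Muthirayan, Kalathil, Poolla and Varaiya let consumers report this baseline, and keep them honest by calling them at random. Their rewards are linear, and an empty house earns nothing. We ask whether a cost-minimizing aggregator wants either property. We use their model, and assume that the baseline $b$ and the marginal utility $\pi$ are independent and bounded, and that $\pi$ and $\ln b$ have known log-concave densities. We find the least cost per kWh $\phi^*$ over all voluntary mechanisms, in the limit of a large reduction target $D$. It is determined by a concave program over functions of one variable. No mechanism costs less in any Bayes–Nash equilibrium. A mechanism in which truth-telling is a dominant strategy delivers $D$ with certainty at cost $\phi^*(1+O(1/D))$. It adds a flat bonus to the linear reward, and ranks eligible consumers by their total value $\pi b$. Under an interiority condition, every mechanism with cost close enough to $\phi^*$ would pay an empty house. Finally, $\phi^*$ can lie below the known lower bound for linear mechanisms by an arbitrarily large factor.

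## I. Introduction

A meter records the energy that a household uses. It does not record what the household would have used without a DR program. An aggregator that pays for the difference therefore risks paying for reductions that never took place.

Muthirayan et al. [1] handle this risk with a lottery. Each consumer, or *agent*, reports its baseline. If called, it earns $\pi^r$ for each kWh by which it undercuts the report. If not called, it must in effect buy the reported amount at the retail price $\pi^e$. Inflation does not pay when the call probability is at most $\pi^e/(\pi^e+\pi^r)$.

Rare calls require many recruits. If a recruit costs $\kappa$ per event, the lower bound of [1] on the cost per kWh under linear rewards and penalties is

$$\phi_{\min}=\frac1{\mathbb E[1/\pi]}-\pi^e+\frac{\kappa}{\pi^e\,\mathbb E[b]\,\mathbb E[1/\pi]}.\tag{1}$$

The self-reported baseline mechanism (SRBM) of [1] aims at this bound by sorting agents by marginal utility. Its authors also point out that it gives nothing to an agent who is away on vacation.

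Is it in the aggregator's interest to refuse payment to empty houses? To decide this, we must find the cheapest mechanism when payments are unrestricted. This is a screening problem with two private parameters, both of which affect the agent's outside option.

### A. Our Contributions

We solve this problem for independent, bounded types under the log-concavity assumptions (A1) and (A2) below.

We introduce the *baseline-and-bonus mechanism* (BBM). It offers a menu of the lotteries of [1], each with a flat bonus for shutting off. Truth-telling is a dominant strategy even when agents know all the rules (Theorem 1). Our main result is that a suitable BBM is optimal among all voluntary mechanisms, up to the factor $1+2b_{\max}/D$, where $b_{\max}$ is the largest baseline (Theorem 2).

We then show that refusing to pay empty houses is strictly costly whenever the best price under that restriction is interior. As the retail price tends to zero, both the restricted cost and (1) exceed the optimum by unbounded factors (Theorem 3). If baselines are bounded away from zero, the optimal BBM calls some agents with probability one (Theorem 4). We solve two examples with the prices used in [1].

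### B. Related Work

The cost guarantee for SRBM in [1] assumes that agents are not told how they are sorted. A variant for fully informed agents is given there without a cost bound. Random calls are studied for smooth utilities in [2], [3], with prescribed forms of payment. A repeated mechanism that minimizes social cost appears in [4], and contracts that share the aggregator's realized profit appear in [5]. Incentive compatible peak-time rebates are shown in [6] to be equivalent to a form of peak pricing. The analogous problem for carbon offsets is treated in [7]. We know of no earlier solution of the model of [1] with unrestricted payments.

The closest theory concerns a seller facing a buyer with a private value and a private deadline [8], demand cap [9], or consumption ratio [10]. The utility function in [9] is the one used here, and Proposition 3 adapts the "diagonal" incentive constraint of that paper. In these works the outside option is zero. Deterministic prices are then optimal under decreasing marginal revenue [9], and a single price is optimal in [10] when the two coordinates are independent. Our agents can always buy at the retail price, and lotteries can be optimal despite independence.

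Our reduced program resembles pricing with random participation [11]. In our setting the difficulty is to prove that nothing is gained by tailoring the lotteries to the outside option. Other reductions of screening problems to one dimension, under different hypotheses, are in [12], [13].

We use several standard tools: integration by parts against the type distribution [14], [15], variation diminishing [16], elementary mean-preserving spreads [17], and systematic sampling [18].

## II. Problem Formulation

### A. Consumer Model

An agent has a private type $t=(b,\pi)$. If it consumes $q\ge0$ and the aggregator pays it $\tau$, its net utility is

$$\pi\min\{q,b\}-\pi^eq+\tau .$$

As in [1], $q$ is discretionary consumption, agents are risk neutral, and energy can be wasted. An agent outside the program consumes $b$ and obtains $(\pi-\pi^e)b$. We call $s=\pi b$ the agent's *total value*.

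Types are i.i.d. across agents, $b$ and $\pi$ are independent, and the aggregator knows their distributions. Throughout, we assume the following.

**(A1)** $\pi$ has distribution function $F$ and a log-concave density $f$ with support $[\pi_{\min},\pi_{\max}]$, where $0<\pi^e<\pi_{\min}<\pi_{\max}<\infty$.

**(A2)** $b>0$ has a density $g$ with support $[b_{\min},b_{\max}]$, where $0\le b_{\min}<b_{\max}<\infty$, and the density of $\ln b$ is log-concave.

*Remark 1.* Uniform distributions satisfy both assumptions. Truncated normal and exponential distributions satisfy (A1). Truncated lognormal, gamma and Pareto distributions satisfy (A2).

### B. Aggregator Model

The aggregator must deliver a reduction of $D$ kWh. A recruit costs $\pi^o$ and serves for $m$ events. We study one event, and charge $\kappa=\pi^o/m>0$ to it for every recruit, whether or not that recruit is called. With $N$ recruits, the cost per kWh is

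$$\phi=\frac1D\,\mathbb E\Big[\sum_{i=1}^N(\tau_i+\kappa)\Big].$$

A *voluntary mechanism* is any procedure, together with a Bayes–Nash equilibrium of it, that meets three conditions.

1. Agents are recruited in sequence. Whether agent $i$ is recruited does not depend on its own type or strategy.
2. The rules see an agent only through its messages and its meter. A recruit who knows its type may opt out, and then $\tau_i=0$.
3. The expected reduction $\mathbb E\sum_{i\le N}(b_i-q_i)$ is at least $D$.

We assume that $\sum_{i\le N}(1+q_i+|\tau_i|)$ has finite mean. Payments may be nonlinear and random, and may depend on the behavior of other agents.

### C. The Agent's Problem

From the viewpoint of one recruit, a mechanism gives each type $t$ a random consumption $Q_t$ and an expected payment $\tau_t$. Any type can copy the strategy of any other. Hence, for all $t=(b,\pi)$ and $t'$,

$$\mathbb E[\pi\min\{Q_t,b\}-\pi^eQ_t]+\tau_t\ \ge\ \max\big\{(\pi-\pi^e)b,\ \mathbb E[\pi\min\{Q_{t'},b\}-\pi^eQ_{t'}]+\tau_{t'}\big\}.\tag{2}$$

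We call a family $(Q_t,\tau_t)$ satisfying (2) a *scheme*. The expected reduction of type $t$ is $z_t=b-\mathbb E Q_t$. If a kWh of reduction is worth $\lambda\ge0$, the *surplus* of a scheme is $\mathbb E[\lambda z_t-\tau_t]$. Let $V(\lambda)$ be the supremum of the surplus over all schemes.

The function $V$ is convex. By (2), $\tau_t\ge(\pi-\pi^e)z_t^+$, so $V$ is finite and vanishes for $\lambda\le\pi_{\min}-\pi^e$. Put $\bar s=\pi_{\max}b_{\max}$. Paying everyone $\bar s$ to shut off shows that

$$V(\lambda)\ge\lambda\mathbb E[b]-\bar s .\tag{3}$$

There is therefore a unique $\phi^*>\pi_{\min}-\pi^e$ with

$$V(\phi^*)=\kappa .$$

## III. Baseline-and-Bonus Mechanism (BBM)

### A. Mechanism Definition

Let $\mathcal C$ be the set of concave, nondecreasing, 1-Lipschitz functions on $[0,\bar s]$. A curve $k\in\mathcal C$ is *admissible* if $k(s)/s$ is nondecreasing and $k(\bar s)>0$. For such a curve, let $\alpha(s)$ be its left derivative and put

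$$L(s)=s\,\alpha(s)-k(s).$$

Admissibility gives $L\ge0$ and $0<k(\bar s)/\bar s\le\alpha\le1$. BBM is specified by an admissible curve and a cutoff $\bar\pi\in(\pi_{\min},\pi_{\max}]$.

*Step 1 (Reporting).* Recruit $i$ reports a type $(\hat b_i,\hat\pi_i)$, with total value $\hat s_i=\hat\pi_i\hat b_i$. It is *eligible* if $\hat\pi_i\le\bar\pi$ and $k(\hat s_i)<\pi^e\hat b_i$. Set $\alpha_i=\alpha(\hat s_i)$ if it is eligible, and $\alpha_i=0$ otherwise.

*Step 2 (Recruitment).* Recruitment stops once $\sum_i\alpha_i\hat b_i\ge D+b_{\max}$.

*Step 3 (Selection).* Relabel the recruits by decreasing $\hat b_i$ and put $A_i=\alpha_1+\dots+\alpha_i$. Draw $U$ uniformly from $[0,1)$. Call agent $i$ if $[A_{i-1},A_i)$ meets $U+\mathbb Z$. This happens with probability $\alpha_i$.

*Step 4 (Rewards).* A called agent receives $\pi^r_i(\hat b_i-q_i)^+$, where

$$\pi_i^r=\pi^e(1-\alpha_i)/\alpha_i .$$

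If $q_i=0$, it also receives the bonus $L(\hat s_i)/\alpha_i$.

*Step 5 (Penalties and rebates).* An eligible agent who is not called pays $\pi^e(\hat b_i-q_i)^+$. An ineligible agent receives the rebate $(\pi^eq_i-k(\bar\pi q_i))^+$ if $q_i\le b_{\max}$, and nothing otherwise.

### B. Agent Decisions

**Theorem 1.** *Under BBM, with all rules disclosed:*

*(a) It is a dominant strategy, in expectation over $U$, to report truthfully, consume $0$ if called, and consume $b$ otherwise.*

*(b) An agent who does so pays no penalty, and for every $U$ is at least as well off as outside the program.*

*(c) Suppose all agents do so, and a positive fraction of types is eligible. Then the reduction is at least $D$ with probability one, and*

$$\phi\le\frac{\mathbb E[\tau_t]+\kappa}{\mathbb E[z_t]}\Big(1+\frac{2b_{\max}}D\Big).$$

*Proof:* See Appendix C.

*Remark 2.* The reward price and the call probability are linked exactly as in SRBM. Under this link, the expected reward cancels the expected retail bill. Without a bonus, every agent would therefore want the smallest call probability on offer. The bonus makes agents of low total value accept frequent calls. As in [1], dominance is weak: an eligible agent neither gains nor loses by overstating $\hat b$ with $\hat s$ held fixed.

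### C. Aggregator Cost

Fix $\lambda>\pi_{\min}-\pi^e$ and put $c=\lambda+\pi^e$. Define

$$\eta(p)=\begin{cases}1,&p<\pi_{\min},\\ \big(1-F(p)+(c-p)f(p)\big)^+,&\pi_{\min}\le p<\pi_{\max},\\ 0,&p\ge\pi_{\max},\end{cases}\qquad \bar\pi=\sup\{p:\eta(p)>0\}.\tag{4}$$

Let $\mu$ be the signed measure with $\mu((p,\infty))=\eta(p)$, and let $\mu^+$ and $\mu^-$ be its positive and negative parts. For $k\in\mathcal C$ put

$$J(k)=\mathbb E\Big[\int\min\{k(pb),\pi^eb\}\,\mu^+(dp)-\int k(pb)\,\mu^-(dp)\Big].$$

This is a concave functional of $k$. Our main result follows.

**Theorem 2.** *Assume (A1) and (A2).*

*(a) For every $\lambda>\pi_{\min}-\pi^e$,*

$$V(\lambda)=\max_{k\in\mathcal C}J(k)-\pi^e\,\mathbb E[b],$$

*and the maximum is attained by an admissible curve.*

*(b) For every $D$, every voluntary mechanism has $\phi\ge\phi^*$.*

*(c) Take $\lambda=\phi^*$. BBM with any admissible maximizer of $J$ and the cutoff (4) delivers $D$ with probability one, at cost*

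$$\phi\le\phi^*(1+2b_{\max}/D).$$

*Proof:* See Appendix D.

We call a mechanism as in (c) an *optimal BBM*.

*Remark 3.* A general scheme has a separate concave curve for each baseline. The proof shows that one curve suffices. Assumption (A2) lets us take the best single curve with $k(s)/s$ nondecreasing. This monotonicity, together with (A1), then lets us merge the curves of neighboring baselines without lowering a Lagrangian.

## IV. Empty Houses and Certain Calls

A mechanism *pays empty houses* if a recruit with $b=0$ could obtain positive expected net utility while the other agents follow the equilibrium. Define

$$\phi_0=\min_{\pi_{\min}<p\le\pi_{\max}}\Big\{p-\pi^e+\frac{\kappa\,p}{\pi^e\,\mathbb E[b]\,F(p)}\Big\},$$

and let $p_0$ be a minimizer.

**Theorem 3.** *Assume (A1) and (A2).*

*(a) A voluntary mechanism that does not pay empty houses has $\phi\ge\phi_0$. One such mechanism has $\phi\le\phi_0(1+2b_{\max}/D)$.*

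*(b) If $p_0<\pi_{\max}$, then $\phi^*<\phi_0$. In that case every mechanism with cost close enough to $\phi^*$ pays empty houses.*

*(c) With $f$, $g$ and $\kappa$ fixed, both $\phi_0/\phi^*$ and $\phi_{\min}/\phi^*$ tend to infinity as $\pi^e\to0$.*

*Proof:* See Appendix E.

*Remark 4.* Under (A2), the type $b=0$ has probability zero. Suppose instead that a fraction $\delta$ of recruits really is empty. The derivative in the proof of (b) becomes $(1-\delta)r-\delta$, where $r=\kappa/(\pi^e\mathbb E[b])$ and the mean is over all recruits. A small bonus thus still helps when $p_0<\pi_{\max}$ and $\delta<r/(1+r)$.

With a positive linear reward, an agent who is sure to be called inflates its baseline [1]. The flat bonus makes certain calls possible, and the optimum uses them.

**Theorem 4.** *Assume (A1), (A2) and $b_{\min}>0$, and consider any optimal BBM.*

*(a) There is $s_1>\pi_{\min}b_{\min}$ such that every type with $\pi b<s_1$ is called with probability one, at reward price zero.*

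*(b) Fix $f$, $\pi^e$, $\kappa$ and $\mathbb E[b]$, and let $g(b)\propto b^{-2}$ on its support. If $b_{\max}/b_{\min}$ is large enough, a positive fraction of types is also called with probability strictly between $0$ and $1$.*

*Proof:* See Appendix F.

An optimal BBM may therefore use more than one positive call probability.

## V. Case Study

We take the numbers of [1]: $\pi$ is uniform on $[0.3,1.3]$, $\pi^e=0.15$, $\kappa=0.2$ and $\mathbb E[b]=5$. Money is in dollars and energy in kWh. The benchmarks $\phi_{\min}$ and $\phi_0$ depend on $g$ only through its mean, but $\phi^*$ does not. Appendix G verifies the following optimal solutions.

| Baseline | Call probability | Reward price | Bonus if called | $\phi^*$ | $\phi_0$ | $\phi_{\min}$ |
|---|---|---|---|---|---|---|
| uniform on $[2,8]$ | 1 | 0 | 1.72 | 0.645 | 0.982 | 0.714 |
| uniform on $[0,10]$ | 0.475 | 0.166 | 1.21 | 0.900 | 0.982 | 0.714 |

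In the first row, the best offer is simply to pay 1.72 dollars to any recruit who shuts off. It beats $\phi_{\min}$, which is consistent with [1] because this payment is not linear. In the second row, no voluntary mechanism reaches $\phi_{\min}$. Refusing to pay empty houses raises the cost by about 52% and 9%, respectively.

The simulated cost of 0.84 reported for SRBM in [1] assumes that agents do not know the sorting rule. Our equilibrium bounds do not apply to that setting.

## VI. Conclusion

For independent, bounded types satisfying (A1) and (A2), the lotteries of [1] become asymptotically optimal once they carry suitable flat bonuses and rebates and are assigned by total value. When $p_0<\pi_{\max}$, a cost-minimizing aggregator should be willing to pay an empty house.

Our analysis assumes known distributions, deterministic piecewise-linear utilities, and one meter per agent. We do not claim that BBM remains optimal without independence or log-concavity.

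## Appendix

### A. Mathematical Preliminaries

Call $\xi:(0,\infty)\to[0,\infty)$ *geometrically log-concave* (GLC) if $y\mapsto\xi(e^y)$ is log-concave. By (A2), $\gamma(b)=b\,g(b)$ is bounded and GLC. We take $f$ continuous on its support. A log-concave density has a nondecreasing hazard rate $f/(1-F)$ [19].

The first result is the simplest case of variation diminishing [16].

**Proposition 1.** *Let $\xi$ be bounded and GLC. Let $\nu=\nu^+-\nu^-$, where $\nu^-$ and $\nu^+$ are finite positive measures on $(0,\pi_0]$ and $[\pi_0,\infty)$, respectively. If $0<u<u'$ and $\int\xi(up)\,\nu(dp)<0$, then $\int\xi(u'p)\,\nu(dp)\le0$.*

*Proof:* Put $a^\pm(u)=\int\xi(up)\,\nu^\pm(dp)$. For $p\le p'$, log-concavity gives $\xi(u'p')\xi(up)\le\xi(up')\xi(u'p)$. Integrating against $\nu^-(dp)\,\nu^+(dp')$ gives

$$a^+(u')a^-(u)\le a^+(u)a^-(u')\le a^-(u)a^-(u').$$

Divide by $a^-(u)>0$. ∎

**Proposition 2.** *Let $c>\pi_{\min}$.*

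*(a) The measure $\mu$ is finite and has total mass one. For some $\pi_0$, the measure $\mu^-$ is carried by $[\pi_{\min},\pi_0]$ and $\mu^+$ by $[\pi_0,\bar\pi]$. Also $\bar\pi>\pi_{\min}$, and $\mu^-([\pi_{\min},p))>0$ for every $p>\pi_{\min}$.*

*(b) For nondecreasing Lipschitz $\chi$,*

$$\mathbb E[(c-\pi)\chi'(\pi)+\chi(\pi)]\le\int\chi\,d\mu,$$

*with equality if $\chi$ is constant beyond $\bar\pi$.*

*Proof:* (a) On $(\pi_{\min},\min\{c,\pi_{\max}\})$, the function $\eta$ is positive and locally Lipschitz, with $\eta'=f\cdot[(c-p)f'/f-2]$ almost everywhere. Since $f'/f$ is nonincreasing, the bracket is positive only on an initial segment. On $[c,\pi_{\max})$,

$$\eta=(1-F)\big(1-(p-c)f/(1-F)\big)^+$$

is nonincreasing. Any jump at $\pi_{\min}$ is upward, and any jump at $\pi_{\max}$ is downward. Thus $\eta$ is bounded, and first rises from $1$ and then falls to $0$. The last claim holds because $\int_{\pi_{\min}}^p(\eta-1)=(c-p)F(p)>0$ for $p$ slightly above $\pi_{\min}$.

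(b) By Fubini's theorem, the two sides are

$$\chi(\pi_{\min})+\int_{\pi_{\min}}^{\pi_{\max}}\chi'\,[1-F+(c-p)f]\,dp\qquad\text{and}\qquad\chi(\pi_{\min})+\int_{\pi_{\min}}^{\pi_{\max}}\chi'\eta\,dp .$$

The bracket is at most $\eta$, and equals $\eta$ below $\bar\pi$. ∎

### B. Three Intermediate Results

An agent's *loss* is its total value minus its expected net utility. Opting out has loss $\pi^eb$. In a scheme, put

$$x_t=1-\mathbb E\min\{Q_t,b\}/b\in[0,1],\qquad P_t=\pi^e\mathbb EQ_t-\tau_t .$$

Type $t$ has loss $x_t\pi b+P_t$. Since $\mathbb EQ_t\ge(1-x_t)b$,

$$\lambda z_t-\tau_t\le(c-\pi)x_tb+(x_t\pi b+P_t)-\pi^eb,\tag{5}$$

with equality if $Q_t\le b$.

A *monotone family* is a bounded function $K(b,s)$ that is nondecreasing in $b$, and concave, nondecreasing and 1-Lipschitz in $s\ge0$.

**Proposition 3.** *For every scheme there is a monotone family with $K(b,s)\le\pi^eb$ such that, writing $\chi_b(p)=K(b,pb)$,*

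$$\mathbb E[\lambda z_t-\tau_t]\le\mathbb E[(c-\pi)\chi_b'(\pi)+\chi_b(\pi)]-\pi^e\mathbb E[b].$$

*If $P_t\ge0$ for all $t$, then $K\ge0$.*

*Proof:* Define

$$K(b,s)=\min\Big\{\pi^eb,\ \inf_{t'=(b',\pi'):\,b'\ge b}(x_{t'}s+P_{t'})\Big\}.$$

A fixed type that copies $t'$ obtains at least $-P_{t'}$, so (2) bounds $P_{t'}$ from below. Hence $K$ is a monotone family, and the last claim is clear.

For $b'\ge b$ we have $\min\{q,b\}\ge(b/b')\min\{q,b'\}$. So type $t=(b,\pi)$ has loss at most $x_{t'}\pi b+P_{t'}$ when it copies $t'$. By (2), $K(b,\pi b)=x_t\pi b+P_t$. The line $s\mapsto x_ts+P_t$ therefore supports $K(b,\cdot)$ at $\pi b$, and $\chi_b'(\pi)=x_tb$ for almost every $\pi$. Now use (5). ∎

We will need to smooth the minimum in $J$. A *cap* is a concave function $\zeta$ with $\zeta(y)=y$ for $y\le0$ that is constant on $[\pi^e,\infty)$. We write $\zeta'\in[0,1]$ for its right derivative. Put

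$$I_\zeta(K)=\mathbb E\Big[\int b\,\zeta\big(K(b,pb)/b\big)\,\mu^+(dp)-\int K(b,pb)\,\mu^-(dp)\Big].$$

For $k\in\mathcal C$, define $I_\zeta(k)$ by taking $K(b,s)=k(s)$. Then $J=I_{\zeta_0}$, where $\zeta_0(y)=\min\{y,\pi^e\}$.

**Proposition 4.** *For every cap $\zeta$, the functional $I_\zeta$ has a maximizer over $\mathcal C$ for which $k(s)/s$ is nondecreasing.*

*Proof:* Since $\zeta(y)\le y$ and $\mu$ has mass one, $I_\zeta(k)\le k(0)+O(1)$. Since $\zeta\le\pi^e$, also $I_\zeta(k)\le-k(0)\|\mu^-\|+O(1)$, and $\mu^-\neq0$. We may thus bound $k(0)$, and the Arzelà–Ascoli theorem gives a maximizer $k$. If $k\le0$ everywhere, then $k(s)/s$ is already nondecreasing. Assume $k(\bar s)>0$.

Substituting $s=pb$ gives, for any $\tilde k\in\mathcal C$,

$$I_\zeta(\tilde k)-I_\zeta(k)=\int_0^{\bar s}\!\int_{k(s)/s}^{\tilde k(s)/s}M(s,\theta)\,d\theta\,ds,\tag{6}$$

where

$$M(s,\theta)=\int\gamma(s/p)\big[\zeta'(\theta p)\,\mu^+(dp)-\mu^-(dp)\big].$$

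The function $M$ is nonincreasing in $\theta$, and nonpositive for $\theta\ge1$. Proposition 1, with $\xi(y)=\gamma(1/y)$ and $u=1/s$, shows that

$$M(s',\theta)>0\ \text{ and }\ s>s'\quad\Longrightarrow\quad M(s,\theta)\ge0.\tag{7}$$

Let $\Theta$ be the set of $\theta>0$ for which some $s'\in(0,\bar s]$ has $k(s')>\theta s'$ and $M(s',\theta)>0$. Put $\theta^*=\sup(\Theta\cup\{0\})\le1$. Then $(0,\theta^*)\subset\Theta$. The set $\{s:k(s)\ge\theta^*s\}$ is nonempty, by compactness if $\theta^*>0$ and because $k(\bar s)>0$ otherwise. Let $a$ be its least element, and define

$$\tilde k(s)=k(s)\quad(s<a),\qquad\tilde k(s)=\theta^*s\quad(s\ge a).$$

If $a>0$, then $k(a)=\theta^*a$ and $k'(s)\ge\theta^*>k(s)/s$ on $(0,a)$. So in all cases $\tilde k\in\mathcal C$, and $\tilde k(s)/s$ is nondecreasing.

We check that each $s\ge a$ contributes a nonnegative amount to (6).

- If $\theta^*<\theta<k(s)/s$, then $M(s,\theta)\le0$, because $\theta\notin\Theta$.
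- If $k(s)/s<\theta<\theta^*$, then $\theta>0$, because $k(s)\ge k(a)\ge0$. So $\theta\in\Theta$, with some witness $s'$. The interval $\{y:k(y)\ge\theta y\}$ contains $a$ and $s'$ but not $s$. Hence $s>s'$, and $M(s,\theta)\ge0$ by (7).

Thus $\tilde k$ is also a maximizer. ∎

**Proposition 5.** *Let $w(b,p)\in[0,1]$ be measurable and nonincreasing in $b$. Put*

$$\ell_b(\chi)=\int\chi(pb)\big[w(b,p)\,\mu^+(dp)-\mu^-(dp)\big].$$

*Then every monotone family satisfies*

$$\mathbb E\,\ell_b(K(b,\cdot))\le\sup_{\chi\in\mathcal C}\mathbb E\,\ell_b(\chi).$$

*Proof:* We proceed in three steps.

*(i) Discretization.* By monotonicity and the Lipschitz bound, $b\mapsto K(b,\cdot)$ is continuous in the uniform norm on $[0,\bar s]$ outside a countable set. By bounded convergence, we may assume that it takes finitely many values $K_1\le\dots\le K_n$ on consecutive intervals $E_1,\dots,E_n$.

Linear interpolation preserves order and membership of $\mathcal C$. So we may also assume that each $K_j$ is linear between the points of a finite grid $\Sigma\subset[0,\bar s]$ containing both endpoints. Extend each such function to $\mathbb R$, with slope $1$ on the left and slope $0$ on the right. The resulting class $\mathcal C_\Sigma$ consists of all concave functions with these outer slopes and with kinks only in $\Sigma$.

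*(ii) A test function.* Let $A\le B$ be distinct members of $\mathcal C_\Sigma$. We find a bounded nonzero $\xi\ge0$, which is GLC on $(0,\infty)$, such that for small $\varepsilon>0$ both $A+\varepsilon\xi$ and $B-\varepsilon\xi$ belong to $\mathcal C_\Sigma$ and lie between $A$ and $B$.

The difference $\Delta=B-A\ge0$ is constant on each outer half-line. If it is constant everywhere, take $\xi=1$. Otherwise let $s_2$ be a boundary point of its set of maximizers. Then $\Delta(s_2)>0$, and $\Delta$ has a strictly concave kink at $s_2$. Let $s_1<s_2<s_3$ be the nearest strictly convex kinks of $\Delta$ on each side, and put

$$\xi(s)=\min\Big\{1,\ \frac{(s-s_1)^+}{s_2-s_1},\ \frac{(s_3-s)^+}{s_3-s_2}\Big\}.$$

If a side has no such kink, omit the corresponding term. On that side $\Delta$ is concave, bounded and maximal at $s_2$, so it is constant.

Each term is GLC because $s_1\ge0$, and hence so is $\xi$. Concavity of $\Delta$ between $s_1$ and $s_3$ gives $\Delta\ge\Delta(s_2)\xi$. The convex kinks of $\xi$ are at $s_1$ and $s_3$, where $A=B-\Delta$ has strictly concave kinks. Its only concave kink is at $s_2$, where $B=A+\Delta$ has a strictly concave kink. So $\xi$ has the required properties.

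*(iii) Merging.* Put $\Lambda_j(\chi)=\int_{E_j}\ell_b(\chi)g(b)\,db$. Consider the pairs $A,B\in\mathcal C_\Sigma$ with $K_1\le A\le B\le K_2$ and

$$\Lambda_1(A)+\Lambda_2(B)\ge\Lambda_1(K_1)+\Lambda_2(K_2).$$

They form a nonempty compact set. Choose one that minimizes $\sum_{s\in\Sigma}(B-A)(s)$.

Suppose $A\ne B$, and take $\xi$ from (ii). If $\Lambda_1(\xi)\ge0$, the pair $(A+\varepsilon\xi,B)$ contradicts minimality. Otherwise $\ell_b(\xi)<0$ for some $b\in E_1$. Apply Proposition 1 with $\nu^+=w(b,\cdot)\mu^+$ and $\nu^-=\mu^-$. Since $w(b',\cdot)\le w(b,\cdot)$, it gives $\ell_{b'}(\xi)\le0$ for all $b'>b$. Then $\Lambda_2(\xi)\le0$, and $(A,B-\varepsilon\xi)$ contradicts minimality.

So $A=B$. Using this one function on $E_1\cup E_2$ keeps the family monotone and does not lower the objective. After $n-1$ such merges, a single curve remains. ∎

### C. Proof of Theorem 1

(a) An agent's call probability and payment rule depend only on its own report. For type $(b,\pi)$, put $s=\pi b$, $p=\min\{\pi,\bar\pi\}$ and

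$$\chi_b^*(\pi)=\min\{\pi^eb,\ k(pb)\}.$$

We show that no strategy has loss below $\chi_b^*(\pi)$. This is clear for opting out.

*Eligible report.* Write $\alpha=\alpha(\hat s)$ and $L=L(\hat s)$. If the agent is not called, $q=b$ is optimal and gives net utility $s-\pi^e\max\{b,\hat b\}$. If it is called, its net utility is convex on $[0,b]$ and decreasing beyond $b$, so $q=0$ or $q=b$ is optimal. Recall that $\alpha\pi^r=(1-\alpha)\pi^e$. Choosing $q=b$ when called gives overall loss $\pi^eb$. Choosing $q=0$ gives overall loss

$$\alpha s-L+(1-\alpha)\pi^e(b-\hat b)^+\ \ge\ k(s)\ \ge\ k(pb),$$

because $y\mapsto\alpha y-L$ is a supporting line of $k$ at $\hat s$.

*Ineligible report.* For $q>b_{\max}$, the loss exceeds $\pi^eb$. For $q\le b_{\max}$, it is

$$\pi(b-q)^++\min\{\pi^eq,\ k(\bar\pi q)\}.$$

This is at least $\chi_b^*(\pi)$ when $q\ge b$. When $q<b$, use $\pi(b-q)+\pi^eq\ge\pi^eb$ and

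$$\pi(b-q)+k(\bar\pi q)\ge p(b-q)+k(pq)\ge k(pb).$$

*Truthful play.* An eligible type has loss $k(s)=\chi_b^*(\pi)$. An ineligible type has loss $\min\{\pi^eb,k(\bar\pi b)\}$. This equals $\chi_b^*(\pi)$, since either $p=\bar\pi$ or $k(pb)\ge\pi^eb$.

(b) A truthful agent who is not called pays no penalty and consumes $b$. If it is eligible, it then obtains exactly its outside option. Its expected loss is at most $\pi^eb$, so it obtains at least its outside option when called.

(c) The terms $\alpha_ib_i=z_{t_i}$ are i.i.d., lie in $[0,b_{\max}]$, and have positive mean. So $N$ is a stopping time with finite mean.

In the order of Step 3, let $n_i$ be the number of called agents among the first $i$. Then $n_i\ge A_i-1$. With $b_{N+1}=0$, summation by parts gives

$$\sum_{i\text{ called}}b_i-\sum_i\alpha_ib_i=\sum_i(n_i-A_i)(b_i-b_{i+1})\ge-b_{\max}.$$

The reduction is therefore at least $D$. By Wald's equation, $\mathbb E[N]\,\mathbb E[z_t]\le D+2b_{\max}$ and $D\phi=\mathbb E[N](\mathbb E[\tau_t]+\kappa)$. ∎

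### D. Proof of Theorem 2

(a) *Upper bound.* Take any scheme, and its family $K$ from Proposition 3. By Proposition 2(b) and $K\le\pi^eb$, its surplus is at most $I_{\zeta_0}(K)-\pi^e\mathbb E[b]$.

Let $\zeta$ be a continuously differentiable cap, and let $k$ be the maximizer from Proposition 4. Put

$$w(b,p)=\zeta'\big(k(pb)/b\big).$$

Since $k(s)/s$ is nondecreasing, $w$ is nonincreasing in $b$. Differentiating $I_\zeta$ along the segment from $k$ to any $\chi\in\mathcal C$ gives $\mathbb E\,\ell_b(\chi)\le\mathbb E\,\ell_b(k)$. Concavity of $\zeta$ and Proposition 5 now give

$$I_\zeta(K)\le I_\zeta(k)+\mathbb E\,\ell_b\big(K(b,\cdot)-k\big)\le I_\zeta(k)=\max_{\mathcal C}I_\zeta .$$

Such caps approximate $\zeta_0$ uniformly, and $|I_\zeta-I_{\zeta_0}|\le\|\zeta-\zeta_0\|_\infty\,\mathbb E[b]\,\|\mu^+\|$. Hence $I_{\zeta_0}(K)\le\max_{\mathcal C}J$.

*Attainment.* Take the maximizer $k$ of $J$ from Proposition 4. If $k\le0$, the right derivative of $J(k+\varepsilon)$ at $\varepsilon=0$ is the total mass of $\mu$, which is one. This is impossible, so $k$ is admissible.

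Now run BBM with any admissible maximizer and the cutoff (4). By Appendix C, it induces a scheme with $Q_t\le b$ and loss $\chi^*_b(\pi)$. Moreover $x_tb=(\chi_b^*)'(\pi)$ for almost every $\pi$, and $\chi_b^*$ is constant beyond $\bar\pi$. So (5) and Proposition 2(b) hold with equality, and the surplus is

$$\mathbb E\int\min\{\pi^eb,k(pb)\}\,\mu(dp)-\pi^e\mathbb E[b]\ \ge\ J(k)-\pi^e\mathbb E[b].$$

(b) Conditional on $N\ge i$, agent $i$ has the original type distribution, and the equilibrium induces a scheme for it. Therefore

$$\mathbb E\big[(\phi^*(b_i-q_i)-\tau_i)\mathbf 1_{N\ge i}\big]\le\kappa\,\mathbb P(N\ge i).$$

Summing over $i$ gives $\phi^*D\le\phi D$.

(c) By (a), $\phi^*\mathbb E[z_t]=\mathbb E[\tau_t]+\kappa>0$. So a positive fraction of types is eligible, and Theorem 1(c) applies. ∎

### E. Proof of Theorem 3

Put $\lambda=\phi_0$, $c=\lambda+\pi^e$, $h(p)=(c-p)F(p)$ and $r=\kappa/(\pi^e\mathbb E[b])$. The definition of $\phi_0$ gives $h(p)\le rp$ on $(\pi_{\min},\pi_{\max}]$, with equality at $p_0$. The inequality extends to all $p\ge0$, since $h$ vanishes below this interval and decreases above it.

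(a) An empty house that copies type $t$ obtains $-P_t$. If empty houses are not paid, Proposition 3 therefore gives $0\le\chi_b\le\pi^eb$. Being bounded, concave and nondecreasing, $\chi_b$ has the form

$$\chi_b(\pi)=\chi_b(0)+\int\min\{\pi,p\}\,\omega(dp),\qquad\omega\ge0,\qquad\chi_b(0)+\int p\,\omega(dp)\le\pi^eb .$$

For fixed $b$, it follows that

$$\mathbb E[(c-\pi)\chi_b'(\pi)+\chi_b(\pi)]-\pi^eb=\chi_b(0)+\int(h(p)+p)\,\omega(dp)-\pi^eb\le\int h\,d\omega\le r\pi^eb .$$

The surplus is thus at most $\kappa$. The argument for Theorem 2(b) gives $\phi\ge\phi_0$.

Next put $\alpha=\pi^e/p_0$, and run BBM with $k(s)=\alpha s-L$ and $\bar\pi=\pi_{\max}$, for small $L\ge0$. A type is eligible when $\pi<p_0+L/(\alpha b)$, and ineligible types earn no rebate. By (5), the surplus is

$$S(L)=\alpha\,\mathbb E\big[b\,h\big(p_0+L/(\alpha b)\big)\big],\qquad S(0)=\kappa .$$

For $L=0$, Theorem 1(c) gives the stated cost. The bounds of Appendix C with $b=0$ show that this mechanism does not pay empty houses. Also $V(\phi_0)\ge\kappa$, so $\phi^*\le\phi_0$.

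(b) If $p_0<\pi_{\max}$, then $h$ is differentiable at $p_0$, where $h(p)-rp$ is maximal. So $h'(p_0)=r$. Since $h$ is Lipschitz, dominated convergence gives $S'(0+)=r>0$. Hence $V(\phi_0)>\kappa$, and $\phi^*<\phi_0$.

(c) By (3), $\phi^*\le(\kappa+\bar s)/\mathbb E[b]$. Both $\phi_0$ and $\phi_{\min}$ are at least $\kappa\pi_{\min}/(\pi^e\mathbb E[b])$. ∎

### F. Proof of Theorem 4

(a) Put $s_0=\pi_{\min}b_{\min}$, and use (6) with $\zeta=\zeta_0$. Only $p\le s/b_{\min}$ contributes to $M(s,\theta)$, so $M=0$ for $s<s_0$. We claim that $M(s,\theta)<0$ for all $\theta$ when $s$ lies in some interval $(s_0,s_1)$.

If $\mu^+$ vanishes near $\pi_{\min}$, this follows from the last claim of Proposition 2(a). Otherwise $\mu^-$ is an atom at $\pi_{\min}$, and $\mu^+([\pi_{\min},s/b_{\min}])\to0$ as $s\downarrow s_0$. Near $b_{\min}$, the function $\gamma$ is either nondecreasing or has a positive limit. So $\gamma(s/p)\le2\gamma(s/\pi_{\min})$ for $p\ge\pi_{\min}$ and $s$ near $s_0$, and the claim follows again.

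Replace $k$ on $[0,s_1]$ by $k(s_1)-(s_1-s)$. The new curve is in $\mathcal C$ and lies below $k$. By (6), it is strictly better unless $k$ already has slope one on $(s_0,s_1)$. So $k$ has slope one there.

Some type is eligible and $k(s)/s$ is nondecreasing, so $k(s_0)/s_0<\pi^e/\pi_{\min}$. That is, $k(s_0)<\pi^eb_{\min}$. Also $\bar\pi>\pi_{\min}$. After reducing $s_1$, every type with $\pi b<s_1$ is therefore eligible.

(b) Suppose almost every eligible type has $\alpha=1$. These types share one bonus $L$, and eligibility gives $b<L/(\pi_{\min}-\pi^e)$. Such a type contributes $\phi^*b-L$ to the surplus, which is positive only if $b>L/\phi_0$. Ineligible types contribute at most zero. Since $b\,g(b)\propto1/b$,

$$\kappa\le\phi_0\,\mathbb E[b]\,\frac{\ln\big(\phi_0/(\pi_{\min}-\pi^e)\big)}{\ln(b_{\max}/b_{\min})}.$$

As $\phi_0$ is fixed, this fails for large $b_{\max}/b_{\min}$. ∎

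### G. Verification of the Case Study

Let $k(s)=\alpha s-L$. Define $\ell_b$ as in Proposition 5 with $w=\mathbf 1\{k(pb)<\pi^eb\}$, and write $\mathbb E\,\ell_b(\chi)=\int\chi\rho\,ds$. By concavity, $J(\chi)\le J(k)+\int(\chi-k)\rho\,ds$.

Put $\Xi(y)=\int(s-y)^+\rho(s)\,ds$. Every $\chi\in\mathcal C$ has the form $\chi(0)+s-\int(s-y)^+\omega(dy)$ with $\omega\ge0$. Hence $k$ maximizes $J$ if

$$\int\rho=0,\qquad(1-\alpha)\,\Xi(0)=0,\qquad\Xi\ge0\ \text{ on }[0,\bar s].\tag{8}$$

For the data of Section V and $0.3<c<1.3$, we have $\bar\pi=(c+1.3)/2$. The measure $\mu^-$ is an atom of mass $c-0.3$ at $0.3$, and $\mu^+$ has density $2$ on $[0.3,\bar\pi]$. Put $p_b=\min\{(\pi^e+L/b)/\alpha,\ \bar\pi\}$, which exceeds $0.3$ in both solutions below. Then

$$\int\rho=2\mathbb E[p_b]-c-0.3,\qquad\Xi(0)=\mathbb E[b(p_b^2-0.3c)].$$

Under (8), Theorem 2(a) gives

$$V(c-\pi^e)=\alpha\,\Xi(0)+\pi^e\,\mathbb E[b(c+0.3-2p_b)].\tag{9}$$

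Below, a fraction with denominator zero is read as $+\infty$.

*Baseline uniform on $[2,8]$.* Let $\beta=\mathbb E[1/b]=(\ln4)/6$, and take

$$\alpha=1,\qquad L=0.75+\sqrt{0.5625+0.0875/\beta}\approx1.7202,\qquad c=2\beta L\approx0.7949 .$$

Then $p_b=0.15+L/b<\bar\pi$ and $\int\rho=0$. The right side of (9) is $0.1125+\beta(L^2-1.5L)=0.2$. Moreover,

$$6\rho(s)=2\ln^+\frac{\min\{s/2,\ 0.15s/(s-L)^+\}}{\max\{0.3,\ s/8\}}-\frac{c-0.3}{0.3}\,\mathbf 1_{[0.6,\,2.4]}(s).$$

On $[0,2.2]$ this changes sign once, from negative to positive. On $[2.2,2.4]$ it is at least $-0.52$. Beyond $2.4$ it equals $2\ln^+(1.2/(s-L))$, whose integral exceeds $0.26$. Together with $\int\rho=0$, these facts give $\int_y^{\bar s}\rho\ge0$ for all $y$. Thus $\Xi\ge0$, and $\phi^*=c-0.15\approx0.645$.

*Baseline uniform on $[0,10]$.* Put $u=\pi^e/\alpha$ and $v=L/(10\alpha)$, and write $\bar\pi=u+ve^d$. The conditions $\bar\pi=(c+1.3)/2$, $\int\rho=0$, $\Xi(0)=0$ and $V=0.2$ become

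$$v(e^d-1-d)=\tfrac12,\qquad v(d-1+e^{-d})=\tfrac2{15},\qquad c=2u+2v(1+d)-0.3,$$

$$u^2+2uv(2-e^{-d})+v^2(1+2d)=0.3c .$$

The ratio of the first two equations has a root $d\approx1.956$ in $(1.95,2)$. This gives $v\approx0.1215$, $u\approx0.3160$ and $c\approx1.050$. Hence $\alpha\approx0.475$ and $L/\alpha\approx1.21$. Here

$$10\rho(s)=2\ln^+\frac{\min\{\bar\pi,\ 0.15s/(\alpha s-L)^+\}}{\max\{0.3,\ s/10\}}-\frac{c-0.3}{0.3}\,\mathbf 1_{[0,3]}(s).$$

This is nonincreasing on $(0,3]$ and nonnegative beyond $3$. So $\Xi\ge0$ on $[3,\bar s]$. On $[0,3]$, the function $\Xi$ is first convex and then concave, with $\Xi(0)=\Xi'(0)=0$ and $\Xi(3)\ge0$. It is therefore nonnegative there too. Thus (8) holds, and $\phi^*=c-0.15\approx0.900$. ∎
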